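\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\hW{\widehat{W}}
\newcommand\hth{\widehat{\theta}}
\newcommand\muP{$\mu$P}
\newcommand\dist{\operatorname{dist}}
\numberwithin{equation}{section}

\title{Forgetting the Initialization Costs Exponential Time in Integrable Parameterizations of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the integrable (``mean-field'') parameterization, a deep and wide network starts at a stationary point. Hajjar, Chizat and Giraud showed that one very large gradient step moves it away, and that the resulting method, IP-LLR, amounts to the maximal update parameterization \muP\ with its initial intermediate weights erased. They left open whether erasing these weights is harmful, and why IP-LLR with ReLU stays at chance level in their experiments.

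First, we show that with ReLU the large update of layer $l$ is within relative distance $C/\sqrt l$ of a rank-one matrix. The constant is absolute, so no choice of batch, batch size or loss avoids this. We then prove that the network maps all inputs almost onto one half-line until its parameters have moved by order $\sqrt L$, where $L$ is the depth. As a consequence, at arbitrarily large width, gradient flow needs time $e^{\Omega(L)}$ to fit two points with opposite labels, and time $L^{\Omega(L)}$ for a two-point problem with two outputs. This holds even when the step is calibrated to make all pre-activations of order one. The bounds allow polynomially small labels, which \muP\ fits in time $O(L^2)$.
\end{abstract}

\section{Introduction}

The scale of the initial weights decides what a wide network can learn. In an \emph{integrable parameterization} (IP) of width $m$, the weights of all layers but the first have standard deviation of order $1/m$. \citet{hcg} proved that, with centered i.i.d.\ weights and the usual learning rates, deep IPs do not move in the limit $m\to\infty$. Their remedy, IP-LLR, takes one step with learning rates polynomial in $m$ and then returns to the usual rates. For activations which are positively homogeneous of degree $p\ge2$, they show that the output is non-zero after one step and finite after two. For $p\ge1$ they identify the method with a variant of \muP\ \citep{yanghu} in which the first update replaces the initial intermediate weights, up to a vanishing term.

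These results say that training starts. One would like to strengthen them to say that training succeeds, in particular for ReLU, the main example of a homogeneous activation. The experiments of \citet{hcg} cast doubt on this. With ReLU, six hidden layers, a first batch of $512$ samples and layerwise calibrated rates, IP-LLR reaches accuracy $0.113$ on MNIST, against $0.954$ for \muP, and the numerical rank of its features falls to one. The authors suspect the loss of the initial weights. They ask for an explanation, and for a rigorous comparison between keeping and forgetting these weights.

\subsection{Contributions}

We show that for ReLU no guarantee polynomial in the depth $L$ is possible, even on two training points.
\begin{itemize}
\item Theorem~\ref{th:rank} shows that all but a fraction $C/l$ of the squared norm of the first update of layer $l$ lies in a rank-one matrix, uniformly over all batches and losses. For a fixed batch, angles between features then decay like $C^l/\sqrt{l!}$ or faster (Proposition~\ref{prop:calib}).
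\item Theorem~\ref{th:ball} shows that the collapse holds throughout a ball of radius $c\sqrt L$ around the parameters produced by the large step. This constrains every optimizer, and the order of the radius is optimal.
\item Theorem~\ref{th:time} gives lower bounds on the time taken by gradient flow: $e^{c\sqrt L}$ for all affinely independent inputs, $e^{cL}$ for two points with opposite labels, and $(cL)^{L/2}$ for an example with two outputs.
\item Theorem~\ref{th:mup} shows that \muP\ starts within distance $O(\log L/\sqrt L)$ of an interpolating network, and that it fits labels of size $L^{-13}$ in time $O(L^2)$. The two methods are thus exponentially separated on the same task.
\end{itemize}

\subsection{Related Work}

Lower bounds exponential in the depth are known for linear networks of width one \citep{shamir}, and \citet{hxp} prove stretched-exponential bounds for Gaussian linear networks which are much narrower than deep. For Gaussian initialization the obstruction disappears at large width, for both linear and ReLU networks \citep{duhu,als}. Likewise, the rank collapse studied by \citet{daneshmand} occurs as the depth grows at fixed width. At infinite width, angles in a random ReLU network only decay like $1/l$ \citep{hayou}. Our bounds hold for a non-linear network at every sufficiently large width, and to our knowledge they are the first bounds on the training time of IP-LLR.

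\citet{frei} show that one step from a small initialization lowers the stable rank of a two-layer network, and \citet{ysb} observe numerically that updates keep a low effective rank at large batch size. The closest result to Theorem~\ref{th:rank} is due to \citet{bantzis}. For the \emph{optimal} direction of escape from the origin in a deep ReLU network, they bound the fraction of the squared norm of layer $l$ outside its top singular direction by $O(l^{-1/2})$, with a data-dependent constant. We treat a different matrix, the gradient that the algorithm actually computes, and obtain $C/l$ with an absolute constant. The radius $\sqrt L$ is reminiscent of \citet{jacot}, where each unit of rank costs a squared parameter norm of order $L$.

Our proofs borrow several tools: the Tensor Program limit at initialization \citep{yang}, the power series of the arc-cosine kernel \citep{chosaul,daniely}, and the balance law of \citet{dhl}. Bounding the length of a trajectory through a gradient inequality is \L ojasiewicz's idea; see \citet{gupta} for quantitative versions. The proof of Theorem~\ref{th:mup}(i) follows \citet{als}, and is included because the comparison needs bounds free of factors $\log m$.

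\subsection{Organisation of the Paper and Notations}

Section~\ref{sec:setting} defines the model. Section~\ref{sec:rank} describes the first update, Section~\ref{sec:slow} contains the lower bounds, and Section~\ref{sec:mup} the comparison with \muP. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\odot$ for the entrywise product, and $[p,q]$ for a range of indices. The symbol $\lim$ denotes a limit in probability as $m\to\infty$ with everything else fixed, and ``w.h.p.'' means with probability tending to one in that limit. Positive constants $c,C$ may change from line to line and never depend on $m$ or $L$.

\section{General Setting}\label{sec:setting}

\subsection{Network and Data}

\paragraph{Network.} Let $\sigma(z)=\max(z,0)$ and $L\ge2$. For $\xi\in\R^d$ put $\bar\xi=(\xi,1)$. The network with $L$ hidden layers of width $m$ and $K$ outputs is
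\[
f(\theta;\xi)=W^{L+1}\sigma\big(W^L\cdots\sigma(W^1\bar\xi)\big)\in\R^K,\qquad \theta=(W^1,\dots,W^{L+1}).
\]
As in IP-LLR, only the first layer has a bias. Our $W^1$ and $W^{L+1}$ are the effective weights of \citet{hcg} multiplied by $m^{-1/2}$ and $m^{1/2}$ respectively. In these coordinates, the learning rates of \muP, and those of IP-LLR after its first step, give ordinary Euclidean gradient descent on $\theta$. The norm of one of our hidden vectors is the root mean square of the corresponding vector in their units.

\paragraph{Loss.} For training data $(\xi_i,y_i)_{i\le n}$ let $\Phi(\theta)=\sum_i\ell(y_i,f(\theta;\xi_i))$. We use the square loss $\frac12|z-y|^2$ and, for $y=\pm1$, the logistic loss $\log(1+e^{-yz})$.

\paragraph{Gradient flow.} A \emph{gradient flow} is a locally absolutely continuous curve such that, for almost every $t$,
\[
\dot\theta=-\sum_iJ_i^\top r_i,\qquad r_i=\partial_2\ell(y_i,f_i),\qquad f_i=f(\theta(t);\xi_i).
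\]
Here $J_i$ is a convex combination of the Jacobians given by backpropagation, with $\sigma'(0)\in\{0,1\}$ chosen freely at each neuron. This includes Clarke subgradient flows. Our results hold for all such curves.

\subsection{Parameterizations}

The \muP\ initialization $\hth=(\hW^l)_l$ has independent entries, with law $\mathcal N(0,2/m)$ for $l\le L$ and $\mathcal N(0,1/m)$ for $l=L+1$. The IP initialization is $(\omega_l\hW^l)_l$, where $\omega_1=\omega_{L+1}=1$ and $\omega_l=m^{-1/2}$ for $l\in[2,L]$.

The first step uses a batch of distinct inputs $\zeta_1,\dots,\zeta_B$, with any labels and any continuously differentiable loss. These need not be related to the later training data. Let $\chi_i\in\R^K$ be the gradient of the batch loss with respect to the output at $\zeta_i$. The initial outputs tend to zero, so each $\chi_i$ has a deterministic limit.

\begin{definition}[First step of IP-LLR]
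Given base learning rates $\eta_l\ge0$, the parameters $\theta_1=(W^l_1)_l$ after the first step are
\begin{equation}\label{eq:step}
W_1^l=\omega_l\hW^l-\eta_lG^l,\qquad G^l=\sum_{i=1}^B\nabla_{W^l}\langle\chi_i,f(\theta;\zeta_i)\rangle\Big|_{\theta=\hth}.
\end{equation}
The $\eta_l$ may be random, provided that they converge in probability to constants.
\end{definition}

By homogeneity, the gradient of the batch loss at the IP initialization is $m^{-(L-1)/2}\omega_l^{-1}G^l$. The large rates of \citet[Definition~4.1]{hcg} cancel exactly this prefactor, so \eqref{eq:step} is their update for ReLU.

\begin{definition}[Size of the first step]
Let $M_l=\lim\eta_l|G^l|$ and $M\ge1$. The step has \emph{size at most $M$} if
\[
M_1,\,M_{L+1}\le M\qquad\text{and}\qquad\prod_{l=2}^L\max(1,M_l)\le M^L.
\]
\end{definition}

Lemma~\ref{lem:tp} gives $M_l\le\lim\eta_l\sum_i|\chi_i||\bar\zeta_i|$. Bounded base rates, with a loss averaged over bounded data, thus give a size independent of $L$ and $B$. We show next that calibrated rates also have a size independent of $L$.

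\section{The First Update is Nearly of Rank One for Every Batch}\label{sec:rank}

With one sample, $G^l$ has rank one. A large batch could be expected to restore the rank, especially when the $\chi_i$ nearly cancel. In deep layers it does not.

\begin{theorem}[Uniform collapse of the update]\label{th:rank}
There is an absolute constant $C$ such that, for all $d,K,L$, every first batch and every $l\in[2,L]$, there are random vectors $p,q\in\R^m$, with $q\ge0$ entrywise, satisfying
\[
\lim|G^l-pq^\top|^2\le\frac Cl\,\lim|G^l|^2.
\]
\end{theorem}

The cause is the kink of ReLU. For two inputs at a small angle $\varphi$, the squared distance between activations is of order $\varphi^2$, while the fraction of gates that differ is of order $\varphi$. Hence no combination of samples can cancel the rank-one part of $G^l$ without also cancelling the remainder. Appendix~\ref{app:rank} makes this precise by comparing Taylor coefficients of two kernels.

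Let $H^l(\xi)$ and $X^l(\xi)=\sigma(H^l(\xi))$ be the pre-activations and activations at $\theta_1$. In the spirit of the experiments of \citet{hcg}, call the rates \emph{calibrated} on a finite set $\mathcal S\subset\R^d$ if, for each $l\in[2,L]$, the average of $\eta_l|G^lX^{l-1}(\xi)|$ over $\mathcal S$ is $1$. The average of $|H^l(\xi)|$ then tends to $1$.

\begin{proposition}[Factorial collapse and calibration]\label{prop:calib}
Fix $\mathcal S$ and a first batch with all $\lim\chi_i\neq0$. There is $C$, depending only on these, such that for every $L$:
\begin{enumerate}[(i)]
\item for all rates with positive limits, all $\xi,\xi'\in\mathcal S$ and $l\in[2,L]$,
\[\lim\sin\angle\big(X^l(\xi),X^l(\xi')\big)\le C^l/\sqrt{l!}\,;\]
\item calibrated rates have positive limits, and give a step of size at most $C\max(1,\lim\eta_1,\lim\eta_{L+1})$.
\end{enumerate}
\end{proposition}

At $\hth$, the same angles are asymptotic to $3\pi/l$ (Lemma~\ref{lem:angle}). The gap between these two rates of decay is consistent with the numerical ranks reported for the two methods.

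\section{Deep ReLU Networks with IP-LLR Learn Exponentially Slowly}\label{sec:slow}

\subsection{The Collapse Persists up to Distance $\sqrt L$}

For two vectors $a,b$ define
\[
D(a,b)=|a|\min_{t\ge0}|b-ta|=|a||b|\sin\min\{\angle(a,b),\pi/2\}.
\]
It vanishes exactly when $a$ and $b$ lie on a common half-line from the origin. For scalars, $D(a,b)=\max(-ab,0)$.

\begin{theorem}[Collapse in a ball]\label{th:ball}
There is an absolute constant $C$ with the following property. If the first step has size at most $M$, then w.h.p., for all $R\le\sqrt L$, all $\theta$ with $|\theta-\theta_1|\le R$ and all $\xi,\xi'\in\R^d$,
\[
D\big(f(\theta;\xi),f(\theta;\xi')\big)\le|\bar\xi||\bar\xi'|\left(\frac{CM^4(1+R)}{\sqrt L}\right)^L.
\]
\end{theorem}

\begin{remark}\label{rem:ball}\
\begin{enumerate}[1.]
\item There is $c_1=c_1(M)\in(0,1]$ such that, for large $L$ and $R=c_1\sqrt L$, the bound is at most $e^{-3L}|\bar\xi||\bar\xi'|$. Any optimizer, including SGD with any schedule, must leave this ball to give two inputs outputs of opposite signs and non-negligible size.
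\item The order $\sqrt L$ is optimal. If all $M_l\le M$, then $|\theta_1|=O(\sqrt L)$ w.h.p. For $d=K=1$, the function $\xi=\sigma(\xi)-\sigma(-\xi)$ is computed, with two neurons per layer, by parameters of norm $\sqrt{2(L+1)}$.
\end{enumerate}
\end{remark}

\subsection{No Fast Learning by Gradient Flow}

\begin{theorem}[Informal]
After a first step of bounded size, a wide ReLU network needs time exponential in its depth to learn the identity on $\{-1,1\}$.
\end{theorem}

\begin{theorem}[Formal version]\label{th:time}
In each case below there are $c>0$ and $L_0$, depending only on $M$ and the training inputs, such that the following holds. Let $L\ge L_0$ and let the first step have size at most $M$. Then w.h.p.\ every gradient flow from $\theta_1$ has the stated property, where $\Phi_0=\Phi(\theta_1)$ and $y\ge10e^{-L}$.
\begin{enumerate}[(i)]
\item Let $K=1$, let $\bar\xi_1,\dots,\bar\xi_n$ be linearly independent, and use the square or logistic loss with any labels. If $f_i\ge e^{-L}$ and $f_j\le-e^{-L}$ at time $t$ for some $i,j$, then $t\Phi_0\ge e^{c\sqrt L}$.
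\item Let $d=K=1$, with the square loss and the samples $(1,y)$, $(-1,-y)$. Then
\[\Phi(\theta(t))\ge\tfrac25y^2\qquad\text{whenever }t\Phi_0\le e^{cL}.\]
\item Let $d=1$ and $K=2$, with the square loss and the samples $\big(\pm1,\,y(1,\pm\frac1{10})\big)$. If $\Phi_0\le y^2/5$, then
\[\Phi(\theta(t))\ge\tfrac1{200}y^2\qquad\text{whenever }t\le(cL)^{L/2}.\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:time}\
\begin{enumerate}[1.]
\item The first batch and the rates may depend on $L$. One event of the initialization covers all times.
\item In (ii), let $y\le1$, take the training set as first batch and as $\mathcal S$, set $\eta_1=\eta_{L+1}=1/y$, and calibrate. The limits of $\eta_l\chi_i$ do not depend on $y$, so $M$ is an absolute constant by Proposition~\ref{prop:calib}. Moreover $\Phi_0=O(1)$ w.h.p., because $\|W^{L+1}_1\|$ and $|X^L|$ are bounded. The time is then $e^{\Omega(L)}$, although all pre-activations are of order one.
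\item The hypothesis of (iii) says that the first step has already removed most of the loss. Appendix~\ref{app:good} constructs such a step with an absolute constant $M$.
\end{enumerate}
\end{remark}

The usual bound $|\theta(t)-\theta_1|^2\le t\Phi_0$ would only give a time linear in $L$. The proof instead uses the scaling symmetries of the network to bound the length of the trajectory up to time $t$. In the three cases this length is at most of order $\log t$, $\sqrt{\log t}$ and, until the stated time, $1$. Theorem~\ref{th:ball} requires a length of order $\sqrt L$.

\section{Keeping the Initial Weights Removes the Obstruction}\label{sec:mup}

\begin{theorem}[\muP\ is fast]\label{th:mup}
Fix distinct inputs $\xi_1,\dots,\xi_n$, use the square loss, and let $Y$ be the matrix of labels. There are $C,L_0$, depending only on the inputs, such that for $L\ge L_0$, w.h.p.:
\begin{enumerate}[(i)]
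\item if $|Y|\le L^{-13}$, every gradient flow from $\hth$ satisfies $\Phi(\theta(t))\le e^{-2t/L^2}\Phi(\hth)$ for all $t\ge0$;
\item if $|Y|\le L$, there is $\theta$ with $\Phi(\theta)=0$ and $|\theta-\hth|\le C\log L/\sqrt L$.
\end{enumerate}
\end{theorem}

Take $y=L^{-14}$ in Theorem~\ref{th:time}(ii), with the first step of Remark~\ref{rem:time}. Bringing the loss below $y^2/10$ takes time $O(L^2)$ with \muP\ and $e^{\Omega(L)}$ with IP-LLR. For $y=1$, the distances to an interpolating network are $O(\log L/\sqrt L)$ and $\Omega(\sqrt L)$.

\section{Conclusion}

For ReLU networks, replacing the initial weights by the first gradient is exponentially costly in the depth. Increasing the width, enlarging the first batch and calibrating the rates do not remove this cost. Non-triviality of IP-LLR therefore cannot be strengthened to a polynomial-time guarantee for this activation.

The results have limits. The time bounds concern gradient flow; for SGD with a fixed step we prove only the distance bound. We give no matching upper bound on the time. The time bound for \muP\ needs polynomially small labels. Finally, our constants are too large to apply at the depth $L=6$ of the original experiments, so we identify a mechanism for the observed failure without predicting its magnitude.

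\appendix
\section*{Appendix}

\section{Notations}

When computing limits we replace $\chi_i$ and $\eta_l$ by their limits, keeping the same symbols. This changes each $W^l_1$ by $o(1)$ in Frobenius norm. By homogeneity, we may also divide $\bar\zeta_i$ by its norm and multiply $\chi_i$ by that norm.

For unit inputs $x_i^0$ and vectors $\chi_i$, the forward and backward passes at $\hth$ are
\[
h_i^l=\hW^lx_i^{l-1},\quad x_i^l=\sigma(h_i^l),\quad z_i^L=(\hW^{L+1})^\top\chi_i,\quad g_i^l=z_i^l\odot\one_{h_i^l>0},\quad z_i^{l-1}=(\hW^l)^\top g_i^l.
\]
Thus $G^l=\sum_ig_i^l(x_i^{l-1})^\top$ for $l\le L$, and $G^{L+1}=\sum_i\chi_i(x_i^L)^\top$. Other inputs can be added to the family with $\chi_i=0$.

The arc-cosine kernel $\kappa$ on $[-1,1]$ is given by
\[
\kappa(\cos\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}\pi,\qquad\kappa'(\rho)=\frac12+\frac{\arcsin\rho}\pi.
\]
Both functions are power series with non-negative coefficients summing to $1$. We apply them entrywise to matrices, and set
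\[
\rho^0_{ij}=\langle x_i^0,x_j^0\rangle,\qquad\rho^l=\kappa(\rho^{l-1}),\qquad Q^l_{ij}=\langle\chi_i,\chi_j\rangle\prod_{k=l}^{L-1}\kappa'(\rho^k_{ij}).
\]
We often use Schur's theorem: entrywise products of positive semidefinite (PSD) matrices are PSD.

\section{Useful preliminary results}

The first lemma is the Master Theorem of \citet{yang} for our network. It applies because the output weights are centered, independent of the other weights, and used only at the output.

\begin{lemma}[\citealp{yang}]\label{lem:tp}
For $l\in[1,L]$ and every polynomially bounded measurable $\psi$,
\[
\lim\frac1m\sum_{\nu=1}^m\psi\big((\sqrt m\,h^l_{i,\nu})_i,(\sqrt m\,z^l_{i,\nu})_i\big)=\E\,\psi(u,z),
\]
where $u\sim\mathcal N(0,2\rho^{l-1})$ and $z\sim\mathcal N(0,Q^l)$ are independent. In particular $\lim\langle x_i^l,x_j^l\rangle=\rho^l_{ij}$ and $\lim\langle g_i^l,g_j^l\rangle=\frac12Q^{l-1}_{ij}$. For $l=L$, the convergence holds jointly with the columns of $\sqrt m\,\hW^{L+1}$, whose limit is a standard Gaussian $Z\in\R^K$ independent of $u$, and $z_i=\langle\chi_i,Z\rangle$.
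\end{lemma}

We also use the standard facts that, for $l\in[2,L]$, $\lim\|\hW^l\|=2\sqrt2$ and $\lim|\omega_l\hW^l|=\sqrt2$, while $\lim\|\hW^1\|=\sqrt2$ and $\lim\|\hW^{L+1}\|=1$. The next lemma is known \citep{hayou}.

\begin{lemma}\label{lem:angle}
If $\varphi_0\in(0,\pi)$ and $\varphi_{l+1}=\arccos\kappa(\cos\varphi_l)$, then $l\varphi_l\to3\pi$ as $l\to\infty$.
\end{lemma}
\begin{proof}
The difference $\kappa(\cos\varphi)-\cos\varphi=(\sin\varphi-\varphi\cos\varphi)/\pi$ is positive on $(0,\pi]$ and equivalent to $\varphi^3/(3\pi)$ at $0$. Also $\kappa<1$ on $[-1,1)$. So $\varphi_l$ is positive and decreases to $0$, with $\varphi_l-\varphi_{l+1}\sim\varphi_l^2/(3\pi)$. Hence $1/\varphi_{l+1}-1/\varphi_l\to1/(3\pi)$.
\end{proof}

\begin{lemma}[Contraction towards a half-line]\label{lem:D}
For all $a,b,W$, we have $D(\sigma(a),\sigma(b))\le D(a,b)$ and $D(Wa,Wb)\le\|W\|^2D(a,b)$. If $W=pq^\top+E$ and $q,a,b\ge0$ entrywise, then
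\[
D(Wa,Wb)\le2\|W\|\|E\|\,D(a,b).
\]
\end{lemma}
\begin{proof}
The first two claims follow from the definition of $D$, since $\sigma$ is positively homogeneous and $1$-Lipschitz. For the third, assume $|a|=|b|=1$. As $\langle a,b\rangle\ge0$, $D(a,b)$ is the area of the parallelogram spanned by $a,b$, and $|a-b|\le\sqrt2D(a,b)$.

If $\langle Wa,Wb\rangle\ge0$, then $D(Wa,Wb)$ is also an area. The map $W$ multiplies areas by at most the product of its two largest singular values, which is at most $\|W\|\|E\|$.

If $\langle Wa,Wb\rangle<0$, then $\max(|Wa|,|Wb|)\le|Wa-Wb|\le\sqrt2\|W\|D(a,b)$. Both $Wa$ and $Wb$ are within distance $\|E\|$ of the half-line $\R_+p$. If both had norm above $\sqrt2\|E\|$, each would make an angle below $\pi/4$ with $p$, and their inner product would be positive. So $\min(|Wa|,|Wb|)\le\sqrt2\|E\|$. Multiplying the two bounds gives the claim.
\end{proof}

\section{Proof of the uniform collapse: Theorem~\ref{th:rank}}\label{app:rank}

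We treat $G^{l+1}$ for $l\in[1,L-1]$. Append an independent Gaussian column to $\hW^1$, and let $x_*^0$ be the new coordinate vector. It is orthogonal to the batch, whose passes are unchanged. Take
\[
q=x_*^l\ge0,\qquad p=\sum_ig_i^{l+1}.
\]
Let $r=\cos\varphi$ be the value at $0$ of the $l$-th iterate of $\kappa$. Then $r\ge1/\pi$, and $\varphi\le C/l$ with $C$ absolute by Lemma~\ref{lem:angle}. The iterate has non-negative coefficients, so the $B\times B$ matrix $N_{ij}=\rho^l_{ij}-r$ is PSD. Its diagonal is $1-r$, so $|N_{ij}|\le1-r$.

We have $\lim\langle x_i^l,q\rangle=r$ and $\lim|q|=1$. Put $S=\sum_{ij}Q^l_{ij}\ge0$ and $S'=\sum_{ij}Q^l_{ij}N_{ij}\ge0$. Since $G^{l+1}-pq^\top=\sum_ig_i^{l+1}(x_i^l-q)^\top$, Lemma~\ref{lem:tp} gives
\begin{equation}\label{eq:SS}
2\lim|G^{l+1}|^2=rS+S',\qquad2\lim|G^{l+1}-pq^\top|^2=(1-r)S+S'.
\end{equation}

Expand $\kappa'(r+x)=\sum_{k\ge0}b_kx^k$. The $b_k$ are non-negative, and the series converges absolutely for $|x|\le1-r$. We claim that
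\begin{equation}\label{eq:coef}
b_k\le2\pi\sin\varphi\;b_{k+1}\qquad(k\ge0).
\end{equation}
For $k=0$, use $b_0\le1$ and $b_1=1/(\pi\sin\varphi)$. For $k\ge1$, take the coefficient of $x^{k-1}$ in the identity $(1-\rho^2)\kappa'''(\rho)=\rho\kappa''(\rho)$ at $\rho=r+x$:
\[
(1-r^2)k(k+1)b_{k+1}=rk(2k-1)b_k+(k-1)^2b_{k-1}.
\]
Thus $b_k\le2r^{-1}\sin^2\varphi\;b_{k+1}$, which proves \eqref{eq:coef}.

By Schur's theorem, $T_k=\sum_{ij}Q^{l+1}_{ij}(N_{ij})^k\ge0$. As $Q^l_{ij}=Q^{l+1}_{ij}\kappa'(r+N_{ij})$,
\[
S'=\sum_kb_kT_{k+1}\le2\pi\sin\varphi\sum_kb_{k+1}T_{k+1}\le2\pi\varphi S.
\]
By \eqref{eq:SS} and $1-r\le\varphi$, we obtain $\lim|G^{l+1}-pq^\top|^2\le\pi(2\pi+1)\varphi\lim|G^{l+1}|^2$. \qed

\section{Proof of the factorial collapse: Proposition~\ref{prop:calib}}\label{app:calib}

Constants here depend only on the batch and on $\mathcal S$.

\paragraph{Backward covariance.} Distinct augmented inputs make an angle in $(0,\pi)$. So for each $k$, high entrywise powers of $\rho^k$ tend to the identity, and $\kappa'(\rho^k)$ is positive definite. By Lemma~\ref{lem:angle},
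\[\kappa'(\rho^k)=(1-3/k)\one\one^\top+(3/k)I+o(1/k).\]
Hence $\kappa'(\rho^k)\succeq(c/L)I$ for all $k\in[1,L-1]$, with $c<1$. If $A\succeq aI$ and $A'\succeq a'I$ have unit diagonals, then
\[
A\odot A'-\big(1-(1-a)(1-a')\big)I=(A-aI)\odot(A'-a'I)\succeq0.
\]
The entrywise product of $L-l$ of our matrices therefore dominates $(1-(1-c/L)^{L-l})I$. Multiplying entrywise by the Gram matrix of the $\chi_i$, whose diagonal is positive, gives
\begin{equation}\label{eq:mu}
Q^l\succeq c\mu_lI,\qquad\mu_l=(L-l)/L,\qquad l\in[1,L-1].
\end{equation}

\paragraph{Forward pass at $\theta_1$.} Fix $\xi\in\mathcal S$ and let $a_i^l=\lim\langle x_i^l,X^l(\xi)\rangle\ge0$. These limits exist by Lemma~\ref{lem:tp} and induction on $l$, using the formulas below. In the limit, $H^1(\xi)$ is its initial value plus a term which is centered conditionally on $u$. By Jensen's inequality,
\[a_i^1\ge|\bar\xi|\,\kappa\big(\cos\angle(\bar\xi,\bar\zeta_i)\big)\ge c.\]
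For $l\in[2,L]$ we have $H^l=-\eta_l\sum_ja_j^{l-1}g_j^l+o(1)$ in norm, so
\begin{equation}\label{eq:H}
c\eta_l\sqrt{\mu_{l-1}}\,|a^{l-1}|\le\lim|H^l|\le C\eta_l|a^{l-1}|,\qquad
a_i^l=\E\Big[\sigma(u_i)\,\sigma\Big(-\eta_l\sum_ja_j^{l-1}z_j\one_{u_j>0}\Big)\Big].
\end{equation}
Given $u$, the inner sum is a centered Gaussian. In particular $\lim|X^l|^2=\frac12\lim|H^l|^2$. If $l\le L-1$ and $u_i>0$, its variance is at least $c\mu_l(a_i^{l-1})^2$ by \eqref{eq:mu}. Thus $a_i^l\ge c\eta_l\sqrt{\mu_l}\,a_i^{l-1}$, and \eqref{eq:H} yields
\begin{equation}\label{eq:gain}
\lim|H^2|\ge c\eta_2\mu_1,\qquad\lim|H^{l+1}|\ge c\eta_{l+1}\mu_l\lim|H^l|\quad(l\in[2,L-1]).
\end{equation}

\paragraph{End of the proof.} The numbers $1/\mu_k$ increase with $k$, and their product is $L^{L-1}/(L-1)!\le e^L$. Hence $\prod_{k<l}\mu_k^{-1}\le e^{2l}$ for every $l\le L$.

For (ii), induction with \eqref{eq:H} and \eqref{eq:gain} shows that calibrated rates have positive limits with $\eta_l\le C/\mu_{l-1}$. Since $M_l\le C\eta_l$, the bound on the size follows.

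For (i), apply Lemma~\ref{lem:D} to $W_1^{k+1}$, for $k\in[2,l-1]$. By Theorem~\ref{th:rank}, in the limit this layer multiplies $D$ by at most $C\eta_{k+1}^2/\sqrt{k+1}$. By \eqref{eq:gain}, it multiplies each of the two norms by at least $c\eta_{k+1}\mu_k$. The sine of the angle is thus multiplied by at most $C\mu_k^{-2}/\sqrt{k+1}$. Taking the product over $k$ proves (i). \qed

\section{Proof of the collapse in a ball: Theorem~\ref{th:ball}}\label{app:ball}

Let $\bar M_l=\max(1,M_l)$. By Theorem~\ref{th:rank} there is an absolute $C_0\ge1$ such that, w.h.p., $\|W_1^1\|,\|W_1^{L+1}\|\le3M$ and
\begin{equation}\label{eq:event}
|W_1^l|\le3\bar M_l,\qquad\|W_1^l-p_lq_l^\top\|\le C_0\bar M_l/\sqrt l\qquad(l\in[2,L])
\end{equation}
for some $p_l$ and $q_l\ge0$. The rest is deterministic. Let $d_l=|W^l-W^l_1|$, so that $\sum_ld_l^2\le R^2$. For $l\in[2,L]$,
\[
\|W^l\|\le3\bar M_l(1+d_l),\qquad\|W^l-p_lq_l^\top\|\le C_0\bar M_l(1+\sqrt L\,d_l)/\sqrt l.
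\]
The inputs of these layers are non-negative. Applying Lemma~\ref{lem:D} to each layer bounds $D(f(\theta;\xi),f(\theta;\xi'))/(|\bar\xi||\bar\xi'|)$ by
\[
(3M)^4(1+d_1)^2(1+d_{L+1})^2\prod_{l=2}^L\frac{6C_0\bar M_l^2(1+d_l)(1+\sqrt L\,d_l)}{\sqrt l}.
\]
Since $\sum_ld_l\le\sqrt{L+1}\,R\le2L$, we have $\prod_l(1+d_l)\le e^{2L}$. By the AM--GM and Cauchy--Schwarz inequalities, $\prod_{l=2}^L(1+\sqrt L\,d_l)\le(1+\sqrt2R)^{L-1}$. Finally $\prod_{l=2}^L\bar M_l^2\le M^{2L}$, $(3M)^4\le(3M)^{2L}$ and $L!\ge(L/e)^L$. These bounds give the theorem. \qed

\section{Proof of the lower bounds on time: Theorem~\ref{th:time}}

We work on the event of Appendix~\ref{app:ball}. Let $\tau$ be the first time at which the length $\int_0^t|\dot\theta|$ reaches $c_1\sqrt L$, with $c_1$ from Remark~\ref{rem:ball}. If $K=1$ and $L$ is large, that remark shows that
\begin{equation}\label{eq:nosep}
\text{for }t\le\tau,\text{ there are no }i,j\text{ with }f_i\ge e^{-L}\text{ and }f_j\le-e^{-L}.
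\end{equation}

\subsection{Identities along the flow}

An absolutely continuous function has derivative zero almost everywhere on its zero set. Applying this to each pre-activation gives $\dot f_i=J_i\dot\theta$ almost everywhere, whatever the values chosen for $\sigma'(0)$. Thus $\dot\Phi=-|\dot\theta|^2$.

Put $\beta_i=\langle r_i,f_i\rangle$. For every admissible choice of gates, $f_i$ is the product of the weight matrices and gate matrices applied to $\bar\xi_i$. This product is linear in each weight matrix, so
\begin{equation}\label{eq:euler}
\frac d{dt}|W^l|^2=-2\sum_i\beta_i\ \text{ for all }l,\qquad
\dot W^{L+1}(W^{L+1})^\top=-\sum_ir_if_i^\top,\qquad
\dot W^1=-\sum_iv_i\bar\xi_i^\top,
\end{equation}
where the vectors $v_i$ satisfy $\langle v_i,W^1\bar\xi_i\rangle=\beta_i$.

At each time $t\le\tau$, Appendix~\ref{app:ball} gives $\prod_{l=2}^L\bar M_l(1+d_l)\le(e^2M)^L$. So by \eqref{eq:event}, some intermediate layer has $|W^l(t)|\le3(e^2M)^2$. By the first identity in \eqref{eq:euler}, all squared norms change by the same amount. Hence there is $w=w(M,d,K)$ with
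\[
|W^1(t)|,\ |W^{L+1}(t)|\le w\qquad(t\le\tau).
\]
Let $\xi_i^*$ be the dual basis to the $\bar\xi_i$ in their span. The last identity gives $\beta_i=-\langle\dot W^1\xi_i^*,W^1\bar\xi_i\rangle$, and so
\begin{equation}\label{eq:beta}
|\beta_i|\le w|\bar\xi_i||\xi_i^*|\,|\dot\theta|\qquad(t\le\tau).
\end{equation}
For the inputs $\pm1$, the $\bar\xi_i$ are orthogonal and $\xi_i^*=\bar\xi_i/2$. Then $\frac d{dt}|W^1\bar\xi_i|^2=-4\beta_i$, which gives
\begin{equation}\label{eq:orth}
|\beta_i|\le w|\dot\theta|,\qquad\Big|\int_s^t\beta_i\Big|\le\frac{w^2}2\qquad(s\le t\le\tau).
\end{equation}

\subsection{Proof of (i)}

Assume $\tau<\infty$, as otherwise there is nothing to prove. Let $V\subset\R_+$ be a set of $N$ points containing $0$, and put $\varepsilon(t)=\dist(\Phi(\theta(t)),V)\le\Phi_0$. The loss is monotone with $\dot\Phi=-|\dot\theta|^2$, so we may use it as a variable of integration. This gives $\int_{\{\varepsilon\le1/\tau\}}|\dot\theta|^2\le2N/\tau$, where all time integrals are over $[0,\tau]$. By Cauchy--Schwarz and the same change of variable,
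\begin{equation}\label{eq:split}
\int_{\{\varepsilon\le1/\tau\}}|\dot\theta|\le\sqrt{2N},\qquad
\int_{\{\varepsilon>1/\tau\}}\frac{|\dot\theta|^2}\varepsilon\le2N\log_+(\tau\Phi_0).
\end{equation}

Both losses, viewed as functions $\ell(z)$ of the prediction, satisfy
\begin{equation}\label{eq:loss}
\dist\big(\ell(z),\{0,\ell(0)\}\big)\le2|z\ell'(z)|.
\end{equation}
For the square loss, $\ell(z)\le\frac12|z||z-y|$ if $|z-y|\le|z|$. Otherwise $|\ell(z)-\ell(0)|=\frac12|z||z-2y|\le\frac32|z||z-y|$. For the logistic loss with $y=1$, we have $\ell(z)\le e^{-z}\le2|\ell'(z)|$ if $z\ge1$. If $z<1$, then $|\ell'|\le2|\ell'(z)|$ between $0$ and $z$, and the mean value theorem applies. The case $y=-1$ is symmetric.

Take for $V$ the set of subset sums of the $\ell(y_i,0)$, so that $N\le2^n$. By \eqref{eq:loss} and \eqref{eq:beta}, $\varepsilon\le2\sum_i|\beta_i|\le C|\dot\theta|$. Then \eqref{eq:split} yields
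\[c_1\sqrt L\le\sqrt{2N}+C\log_+(\tau\Phi_0).\]
For large $L$ this gives $\tau\Phi_0\ge e^{c\sqrt L}$, and \eqref{eq:nosep} proves (i). \qed

\subsection{Proof of (ii)}

Let $a=f(\theta;1)$ and $b=-f(\theta;-1)$. Then
\[
\Phi=\tfrac12(a-y)^2+\tfrac12(b-y)^2,\qquad\beta_1=a(a-y),\qquad\beta_2=b(b-y).
\]
For $t\le\tau$, \eqref{eq:nosep} gives $\min(a,b)<y/10$, hence $\Phi\ge\frac25y^2$. It remains to bound $\tau$ from below when it is finite. Take $V=\{0,y^2/2,y^2\}$. We claim that
\begin{equation}\label{eq:inte}
\int_0^\tau\varepsilon\le Cw^2.
\end{equation}
Split $[0,\tau]$ into the intervals $I_1=\{\Phi>y^2\}$, $I_2=\{\frac34y^2<\Phi\le y^2\}$ and $I_3=\{\Phi\le\frac34y^2\}$. Let $\gamma=(\beta_1^2+\beta_2^2)/y^2$. By \eqref{eq:orth} and $\dot\Phi=-|\dot\theta|^2$, we have $\int_{I_2\cup I_3}\gamma\le2w^2$. We use the identities
\[
\Phi-y^2=\beta_1+\beta_2-\frac{a^2+b^2}2,\qquad\Phi-\frac{y^2}2=\beta_2+\frac{(a-y)^2-b^2}2.
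\]

On $I_1$, $\varepsilon\le\beta_1+\beta_2$, so $\int_{I_1}\varepsilon\le w^2$ by \eqref{eq:orth}.

On $I_2$, we have $a^2+b^2\le C\gamma$. To see this, scale to $y=1$. On the compact annulus $\frac34\le\Phi\le1$, the only zero of $\gamma$ is $(a,b)=(0,0)$, and there $\gamma\sim a^2+b^2$. Thus $\varepsilon\le y^2-\Phi\le C\gamma-\beta_1-\beta_2$, and $\int_{I_2}\varepsilon\le Cw^2$.

On $I_3$, $a$ and $b$ cannot both be below $y/10$, as this would give $\Phi>0.81y^2$. So exactly one is, and by continuity it is the same one throughout, say $b$. Then $|a-y|\le10|\beta_1|/y$ and $|b|\le10|\beta_2|/y$, so that $|\Phi-y^2/2-\beta_2|\le50\gamma$. The interval $I_3$ splits into at most two intervals on which $\Phi-y^2/2$ has constant sign. Applying \eqref{eq:orth} on each gives $\int_{I_3}\varepsilon\le101w^2$. This proves \eqref{eq:inte}.

By Cauchy--Schwarz, \eqref{eq:split} and \eqref{eq:inte},
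\[
c_1\sqrt L\le\sqrt6+\Big(\int_0^\tau\varepsilon\Big)^{1/2}\Big(\int_{\{\varepsilon>1/\tau\}}\frac{|\dot\theta|^2}\varepsilon\Big)^{1/2}\le\sqrt6+Cw\sqrt{\log_+(\tau\Phi_0)}.
\]
Hence $\tau\Phi_0\ge e^{cL}$ for large $L$. \qed

\subsection{Proof of (iii)}

Let $\alpha=1/10$, and let $Y$ have columns $Y_1=(1,\alpha)$ and $Y_2=(1,-\alpha)$. For a $2\times2$ matrix $F$ with columns $F_i$, put
\[
\Psi(F)=\tfrac12|F-Y|^2,\qquad\Gamma(F)=|(F-Y)F^\top|+\sum_i|\langle F_i-Y_i,F_i\rangle|.
\]
Let $F(t)$ have columns $f_i/y$. Then $\Psi(F(t))=\Phi/y^2\le1/5$. By \eqref{eq:euler} and \eqref{eq:orth}, $y^2\Gamma(F(t))\le3w|\dot\theta|$ for $t\le\tau$.

\paragraph{Matrices of rank one.} We first show that if $F=v\lambda^\top$, with $|\lambda|=1$ and $\Psi(F)\le1/4$, then
\begin{equation}\label{eq:PL}
0\le\Psi(F)-\alpha^2\le C\,\Gamma(F)^2.
\end{equation}
The bound on $\Psi$ gives $|F_i|\ge1/4$ and $|v|\le3$. So $|v|$ and the $|\lambda_i|$ are bounded below, and
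\[\Gamma(F)\ge c\big(|v-Y\lambda|+|(F-Y)^\top v|\big).\]
If $\varphi$ is the angle between $\lambda$ and $(1,1)$, direct computation gives
\[
\Psi(F)=\alpha^2+\tfrac12|v-Y\lambda|^2+(1-\alpha^2)\sin^2\varphi.
\]
In particular $|\cos\varphi|\ge1/2$. For a unit vector $\lambda^\perp$ orthogonal to $\lambda$,
\[
\langle(F-Y)^\top v,\lambda^\perp\rangle=-\langle v,Y\lambda^\perp\rangle,\qquad|\langle Y\lambda,Y\lambda^\perp\rangle|=2(1-\alpha^2)|\sin\varphi\cos\varphi|.
\]
Hence $|\sin\varphi|\le C\,\Gamma(F)$, and \eqref{eq:PL} follows.

\paragraph{The trajectory.} Let $R$ be a constant, chosen below, and take $L$ large enough that $R\le c_1\sqrt L$. While the length of the trajectory is at most $R$, Theorem~\ref{th:ball} gives
\[
|\det F(t)|\le\delta:=2y^{-2}\big(CM^4(1+R)/\sqrt L\big)^L.
\]
This tends to $0$ as $L\to\infty$, uniformly in $y\ge10e^{-L}$. Since $\|F(t)\|\ge1/4$, the matrix $F(t)$ is within $4\delta$ of a matrix of rank one, to which \eqref{eq:PL} applies for large $L$. Both $\Psi$ and $\Gamma^2$ are Lipschitz on bounded sets. So $E=\Psi(F(t))-\alpha^2$ satisfies
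\[
-C_1\delta\le E\le C_1\Gamma^2+C_1\delta
\]
with $C_1$ absolute. While $E\ge2C_1\delta$, we have $\Gamma\ge c\sqrt E$, and therefore
\[|\dot\theta|=-y^2\dot E/|\dot\theta|\le-Cw\dot E/\sqrt E.\]
This phase has length at most $C_2w$, with $C_2$ absolute. After it, the loss can fall by at most $3C_1\delta y^2$, so the further length up to time $t$ is at most $(3C_1\delta y^2t)^{1/2}$.

Choose $R=C_2w+1$. The length cannot reach $R$ before time $1/(3C_1\delta y^2)\ge(cL)^{L/2}$. Until then $\Psi\ge\alpha^2-C_1\delta\ge1/200$. \qed

\subsection{A first step satisfying the hypothesis of (iii)}\label{app:good}

Take the training set as first batch and as $\mathcal S$, set $\eta_1=\eta_{L+1}=1/y$, and calibrate. As in Remark~\ref{rem:time}, the limits do not depend on $y$ and the size is an absolute constant. Using Lemma~\ref{lem:tp}, the notation of Appendix~\ref{app:calib} and $\E[Z\sigma(\langle v,Z\rangle)]=v/2$, we get
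\[
\lim f(\theta_1;\xi)=-\sum_j\Big(\frac{\eta_L}4a_j^{L-1}+\eta_{L+1}a_j^L\Big)\chi_j.
\]
Each $-\chi_j$ is a positive multiple of $Y_j$, so both limiting outputs lie in the cone spanned by $Y_1$ and $Y_2$. Their norms are equal, by the symmetry that reverses the input and the second output coordinate. These norms are at least an absolute constant by \eqref{eq:H}, and they are proportional to $\eta_L$.

For $y\le1$, we can thus multiply $\eta_L$ by a factor bounded from above so that both norms equal $y$. The size stays bounded. The cone has aperture less than $1/5$, and $1\le|Y_j|\le1.005$. Hence $\lim\Phi_0\le(0.205y)^2<y^2/5$.

\section{Proof of the bounds for \muP: Theorem~\ref{th:mup}}

The following lemma adapts the argument of \citet{als}, which exploits the sparsity of the set of gates changed by a perturbation.

\begin{lemma}[Forward stability]\label{lem:stab}
Fix a unit input $x^0$. If $L$ exceeds an absolute constant, then w.h.p., for all $\theta$ with $|\theta-\hth|\le\varrho:=L^{-11}$, the activations $\tilde x^l$ at $\theta$ satisfy $|\tilde x^l-x^l|\le9L^{-5}$ for all $l\le L$.
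\end{lemma}
\begin{proof}
Let $\Lambda_l=\operatorname{diag}(\one_{h^l>0})$ and, for $1\le k<l\le L$, let
\[A_{lk}=\hW^l\Lambda_{l-1}\hW^{l-1}\cdots\Lambda_{k+1}\hW^{k+1}.\]
Put $s=L^{-3}$.

\emph{Sparse blocks.} Condition on the layers below $j$, and let $b$ be a vector determined by them. Then $|\Lambda_j\hW^jb|^2$ is an average of $m$ independent copies of $2\langle g,b\rangle^2\one_{\langle g,x^{j-1}\rangle>0}$, with $g$ standard Gaussian. By symmetry, their mean is at most $|b|^2$. By Bernstein's inequality, the average exceeds $(1+1/L)|b|^2$ with probability at most $e^{-cm/L^2}$. Iterating, and using a Gaussian tail bound for the last matrix, we get for fixed unit vectors $a,b$
\[
\mathbb P\big(|a^\top A_{lk}b|>1/(4L)\big)\le(L+2)e^{-cm/L^2}.
\]
Take a union bound over $k,l$, over pairs of supports of size $\lfloor sm\rfloor$, and over $1/4$-nets of their unit spheres. There are at most $L^2(9e/s)^{2sm}$ terms, and $s\log(9e/s)=o(L^{-2})$. So w.h.p.\ every submatrix of every $A_{lk}$ with at most $sm$ rows and columns has norm at most $1/(2L)$. Splitting the coordinates into at most $2/s$ such sets gives $\|A_{lk}\|\le L^2$.

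By Lemma~\ref{lem:tp}, w.h.p.\ we also have $|x^l|\le2$, and at most $sm/2$ coordinates of each $h^l$ have absolute value at most $s/(2\sqrt m)$.

\emph{Induction.} Let $\Delta_l=W^l\tilde x^{l-1}-h^l$, $e_l=(W^l-\hW^l)\tilde x^{l-1}$ and $v_l=\tilde x^l-x^l-\Lambda_l\Delta_l$. The vector $v_l$ is supported on $S_l=\{\nu:|\Delta_{l,\nu}|\ge|h^l_\nu|\}$, and $|v_{l,\nu}|\le|\Delta_{l,\nu}|$. Moreover,
\[
\Delta_l=\Big(e_l+\sum_{k<l}A_{lk}\Lambda_ke_k\Big)+\sum_{k<l}A_{lk}v_k.
\]
Assume that $|\tilde x^k|\le3$, $\#S_k\le sm$ and $|v_k|\le6L^3\varrho$ for $k<l$. The bracket has norm at most $3L^3\varrho$, so $|\Delta_l|\le9L^6\varrho=9L^{-5}$. This gives $|\tilde x^l-x^l|\le9L^{-5}$ and $|\tilde x^l|\le3$. For large $L$, at most $4m|\Delta_l|^2/s^2\le sm/2$ coordinates of $\Delta_l$ exceed $s/(2\sqrt m)$ in absolute value, so $\#S_l\le sm$. Restricting the displayed identity to $S_l$ gives
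\[|v_l|\le3L^3\varrho+L\cdot\frac1{2L}\cdot6L^3\varrho=6L^3\varrho,\]
which closes the induction.
\end{proof}

\paragraph{Proof of (i).} By Lemma~\ref{lem:angle}, the matrix $\rho^L$ of the normalized training inputs is $(1-u)\one\one^\top+uI+o(L^{-2})$, with $u=9\pi^2/(2L^2)$. Since $|\bar\xi_i|\ge1$, the $m\times n$ matrix of last hidden activations at $\hth$ has smallest singular value at least $2/L$ w.h.p., for large $L$. By Lemma~\ref{lem:stab} and homogeneity, this value stays above $1/L$ on the ball of radius $L^{-11}$ around $\hth$.

In that ball, the last layer alone gives $|\dot\theta|^2\ge2\Phi/L^2$. This implies the claimed decay, and also $|\dot\theta|\le-L\frac d{dt}\sqrt{2\Phi}$. The initial outputs tend to zero, so w.h.p.\ the length of the trajectory in the ball is at most $L(2\Phi(\hth))^{1/2}\le2L^{-12}$. The flow therefore never leaves the ball.

\paragraph{Proof of (ii).} The bound on the smallest singular value lets us interpolate $L^{-14}Y$ by changing only $\hW^{L+1}$, by at most $L^{-12}$. Let $\Pi_l$ be the orthogonal projector onto the span of the $n$ training activations of layer $l$. For $l\in[2,L]$, replace $\hW^l$ by $\hW^l(I+\epsilon\Pi_{l-1})$, where $(1+\epsilon)^{L-1}=L^{14}$. By homogeneity, this multiplies all training outputs by $L^{14}$. We have $\epsilon=O(\log L/L)$ and $|\hW^l\Pi_{l-1}|\le3\sqrt n$ w.h.p. The total displacement is thus at most $L^{-12}+3\epsilon\sqrt{nL}$. \qed

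\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2019)]{als} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Bantzis et~al.(2025)]{bantzis} I.~Bantzis, J.~B. Simon and A.~Jacot. Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.
\bibitem[Cho and Saul(2009)]{chosaul} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[Daneshmand et~al.(2020)]{daneshmand} H.~Daneshmand, J.~Kohler, F.~Bach, T.~Hofmann and A.~Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. \emph{NeurIPS}, 2020.
\bibitem[Daniely et~al.(2016)]{daniely} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
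\bibitem[Du and Hu(2019)]{duhu} S.~Du and W.~Hu. Width provably matters in optimization for deep linear neural networks. \emph{ICML}, 2019.
\bibitem[Du et~al.(2018)]{dhl} S.~Du, W.~Hu and J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Frei et~al.(2023)]{frei} S.~Frei, G.~Vardi, P.~Bartlett, N.~Srebro and W.~Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. \emph{ICLR}, 2023.
\bibitem[Gupta et~al.(2021)]{gupta} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 22, 2021.
\bibitem[Hajjar et~al.(2021)]{hcg} K.~Hajjar, L.~Chizat and C.~Giraud. Training integrable parameterizations of deep neural networks in the infinite-width limit. arXiv:2110.15596, 2021; \emph{JMLR}, 25(196):1--130, 2024. Numbering refers to the arXiv version.
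\bibitem[Hayou et~al.(2019)]{hayou} S.~Hayou, A.~Doucet and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem[Hu et~al.(2020)]{hxp} W.~Hu, L.~Xiao and J.~Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. \emph{ICLR}, 2020.
\bibitem[Jacot(2023)]{jacot} A.~Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem[Shamir(2019)]{shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. \emph{COLT}, 2019.
\bibitem[Yang(2020)]{yang} G.~Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\bibitem[Yang and Hu(2021)]{yanghu} G.~Yang and E.~Hu. Tensor Programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021.
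\bibitem[Yang et~al.(2023)]{ysb} G.~Yang, J.~B. Simon and J.~Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
\end{thebibliography}

\end{document}
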